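# The Non-Relativistic Limit of Optimal Coil Control for the Two-Dimensional Vlasov-Maxwell System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collisionless plasma in the plane can be steered by varying the currents in finitely many fixed coils. We ask what becomes of the corresponding tracking problem for the relativistic Vlasov-Maxwell system when the speed of light tends to infinity. The time horizon is finite, the initial density is smooth and compactly supported, and the initial field is its Coulomb field. The coils are smooth, divergence free, and switched on from rest. In general the limit is not the usual Vlasov-Poisson problem with a magnetostatic control field. Currents oscillating at the light-crossing frequency of the device survive as an additional control, a matrix-valued measure in time and frequency, which acts through a ponderomotive potential. We identify the limit problem and prove convergence of the minimal values and, along subsequences, of almost minimizers. Every optimal measure is carried by finitely many frequencies at each time. For all coils and all nonzero data there is a target for which slowly varying currents miss the optimal value by a factor that diverges as the weight of the control cost tends to zero. Finally, in the limit, one suitably shaped remote coil can approximate the effect of any smooth external potential that keeps the plasma in a given disc.

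## 1 Introduction

### 1.1 The system

A plasma in which collisions are rare is described by a phase space density $f\ge0$, transported by the electromagnetic field that it helps to generate. Following Weber [20], we consider one particle species in the plane. Thus $x,p\in\mathbb R^2$, the electric field $E$ lies in the plane, and the magnetic field $B$ is a scalar. There are $N$ coils with fixed current profiles $z_j(x)$ and adjustable amplitudes $u_j(t)$. If the speed of light is $1/\varepsilon$, the equations on $[0,T]$ are

$$
\left.\begin{aligned}
\partial_tf+v\cdot\partial_xf+(E-\varepsilon v^\perp B)\cdot\partial_pf&=0,\\
\partial_tE+\varepsilon^{-1}\nabla^\perp B&=-j_f-\varepsilon^{-2}\textstyle\sum_ju_jz_j,\\
\partial_tB+\varepsilon^{-1}\operatorname{curl}E&=0,\\
\operatorname{div}E&=\rho_f,\\
(f,E,B)(0)&=(\mathring f,E[\mathring\rho],0).
\end{aligned}\right\}\tag{VM$_\varepsilon$}
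$$

Here $v=p/\sqrt{1+\varepsilon^2|p|^2}$, $a^\perp=(-a_2,a_1)$, $\rho_f=\int f\,dp$, $j_f=\int vf\,dp$, and $\mathring\rho=\rho_{\mathring f}$. The Coulomb field is $E[\rho]=\frac{x}{2\pi|x|^2}*\rho$. The factor $\varepsilon^{-2}$ makes the magnetic force of the coils of order one.

Given a desired charge density $\rho_d$, the control problem is

$$
\min_{u\in\mathcal U_\varepsilon}\ \mathcal J_\varepsilon(u):=\frac12\|\rho_f-\rho_d\|_{L^2([0,T]\times\mathbb R^2)}^2+\frac\beta2\|u\|_\varepsilon^2,\tag{P$_\varepsilon$}
$$

where

$$
\|u\|_\varepsilon^2=\int_0^T\left(|u|^2+\beta_1|\varepsilon u'|^2+\beta_2|\varepsilon^2u''|^2\right)dt,
$$

$$
\mathcal U_\varepsilon=\left\{u\in H^2(0,T;\mathbb R^N)\mid u(0)=u'(0)=0,\ |u_j|\le1/\varepsilon\right\}.
$$

The following is assumed throughout.

**Condition 1.** We have $0\le\mathring f\in C_c^\infty(\mathbb R^4)$, $\rho_d\in L^2([0,T]\times\mathbb R^2)$, and $T,\beta,\beta_1,\beta_2>0$. The coils satisfy $z_j\in C_c^\infty(\mathbb R^2;\mathbb R^2)$, $\operatorname{div}z_j=0$, and $\|z_j\|_{L^2}=1$.

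This is problem (P) of [20] for a slow and dilute plasma. Indeed, $f(\varepsilon s,x,p/\varepsilon)$ and $\varepsilon^2(E,B)(\varepsilon s,x)$ solve the system with unit speed of light on $[0,T/\varepsilon]$, with control $\varepsilon u(\varepsilon s)$. For the target $\varepsilon^2\rho_d(\varepsilon s,x)$ and the weights $\varepsilon^2\beta,\beta_1,\beta_2$, the objective of [20] equals $\varepsilon^3\mathcal J_\varepsilon(u)$, once a factor $4\pi$ is absorbed into $f$. We have specialized to coils that carry no charge and start from rest, and we use the Coulomb field in place of a neutralizing background.

By [20, Section 2.3], each $u\in\mathcal U_\varepsilon$ gives a unique classical solution on $[0,T]$, with $C_b^2$ fields and compactly supported $f$. For fixed $\varepsilon$, the usual energy estimates then propagate all $(x,p)$-derivatives of the data.

Most work on controlling a slow plasma by coils uses the Vlasov-Poisson system and the Biot-Savart law; see Knopf and Weber [14] and, for recent computations, [2]. In our setting this magnetostatic model is

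$$
\partial_tf+p\cdot\partial_xf+\Big(E[\rho_f]-p^\perp\sum_ju_j\operatorname{curl}(-\Delta)^{-1}z_j\Big)\cdot\partial_pf=0,\qquad f(0)=\mathring f.\tag{MS}
$$

The two models are contrasted in the introduction of [20]. It is natural to ask whether the optimal control problem for (MS) is the limit of (P$_\varepsilon$) as $\varepsilon\to0$.

In general it is not. Apart from the induced electric field, which (MS) omits, the reason is the following. A current of frequency $k/\varepsilon$ has bounded cost and emits a wave of wavelength $2\pi/k$. It converges weakly to zero, but its electric field has size $1/\varepsilon$ and exerts a mean force of order one, whose shape depends on $k$. A fixed coil thereby provides a continuum of new actuators.

We determine the limit problem, in which a time-frequency measure is a second control (Theorems 11 and 12). Optimal measures have a finite line spectrum at each time (Theorem 13). For every choice of coils and every nonzero $\mathring f$, nonzero frequencies are indispensable for a suitable target and small $\beta$ (Theorem 15). A suitably shaped coil away from the plasma, whose static magnetic field vanishes on the plasma, can imitate every smooth potential that keeps the plasma in a given disc (Theorem 17).

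The classical limit of the uncontrolled system is due to Asano and Ukai [3], Degond [9], and Schaeffer [18], and in two dimensions to Lee [15]. For later developments see [5, 13]. Here we need it uniformly over currents that are only bounded in $L^2$ in time, and whose fields diverge as $\varepsilon\to0$.

The mean force of an oscillating field goes back to Gaponov and Miller [11]; see also [8]. Quadratic effects of fast controls on mechanical systems were studied by Bressan and Rampazzo [4]. The closest work known to us is that of Cissé and Boutayeb [7]. For a non-relativistic model in one space dimension near a Gaussian equilibrium, they describe the quadratic response to small prescribed vector potentials by positive matrix-valued measures in time. There the potential ranges over a fixed finite-dimensional space, so no frequency variable occurs. Sparse optimal spectra were obtained in quantum control [10] by penalizing a measure norm. In our case that norm arises from the quadratic cost.

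We proceed as follows. Section 2 contains estimates that are uniform in $\varepsilon$ and in the control. In Section 3 we pass to the limit in the control-to-state operator. Section 4 treats the optimal control problem.

### 1.2 Notation and some standard facts

We write $B_R$ for the disc of radius $R$ about the origin and put $Q_R=\overline{B_R}\times\overline{B_R}$. The Poisson bracket is $\{g,h\}=\partial_\xi h\cdot\partial_xg-\partial_xh\cdot\partial_\xi g$. The dot product is bilinear. Controls are extended by zero outside $[0,T]$. The Fourier multiplier $\sigma(\varepsilon D_t)$ multiplies $e^{-ikt/\varepsilon}$ by $\sigma(k)$. Constants may depend on the data in Condition 1, but never on $\varepsilon\in(0,1]$. We abbreviate $L^r(0,T;X)$ by $L^rX$.

**Remark 2.**

i) For $\rho$ supported in $B_R$ we have the standard estimates
$$
\|E[\rho]\|_\infty\le C\|\rho\|_{L^1}^{1/2}\|\rho\|_\infty^{1/2},\qquad\|E[\rho]\|_{H^m(B_R)}\le C_R\|\rho\|_{H^m},
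$$
$$
\|\nabla E[\rho]\|_\infty\le C_R(1+\|\rho\|_\infty)\big(1+\log(1+\|\nabla\rho\|_\infty)\big).
$$

ii) If $u(0)=0$, then $\|u\|_\infty^2\le2\|u\|_{L^2}\|u'\|_{L^2}\le C\varepsilon^{-1}\|u\|_\varepsilon^2$. Hence the constraint $|u_j|\le1/\varepsilon$ is inactive for bounded cost and small $\varepsilon$.

iii) We call $d(k)=\sum_{l=0}^nd_l(k)\log^lk$, $k>0$, a *log-polynomial* if the $d_l$ are entire. If some $d_l\not\equiv0$, then $d$ has finitely many zeros in each interval $(0,k_0]$. Indeed, let $r$ be the least order of vanishing of the $d_l$ at $0$. Then $k^{-r}d(k)=P(\log k)+o(1)$ as $k\to0$, with a polynomial $P\ne0$. So $d$ has no zeros near $0$, and it is analytic on $(0,\infty)$.

### 1.3 Control space for the limit problem

Put $w(k)=1+\beta_1k^2+\beta_2k^4$. A *relaxed control* is a pair $(u,\mu)$ with finite cost

$$
\mathcal C(u,\mu):=\|u\|_{L^2}^2+\int w(k)\,d\operatorname{tr}\mu(t,k).
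$$

Here $u\in L^2(0,T;\mathbb R^N)$, and $\mu=(\mu_{ij})$ is a Borel measure on $[0,T)\times\mathbb R$ with values in the positive semidefinite Hermitian matrices.

Such pairs arise as semiclassical measures [12, 16]. Let $\varepsilon_n\to0$ and $u^n\rightharpoonup u$ in $L^2(0,T)$, and put $y^n=u^n-u$. Along a subsequence there is a finite positive semidefinite matrix measure $\tilde\mu$ on $[0,T]\times\mathbb R$ such that

$$
\int\varphi\,\big(\sigma_1(\varepsilon_nD_t)y_i^n\big)\,\overline{\big(\sigma_2(\varepsilon_nD_t)y_j^n\big)}\,dt\to\int\varphi(t)\sigma_1(k)\overline{\sigma_2(k)}\,d\tilde\mu_{ij}\tag{1}
$$

for all continuous $\varphi,\sigma_1,\sigma_2$ vanishing at infinity. For such functions the commutator $[\varphi,\sigma_1(\varepsilon D_t)]$ tends to zero in the operator norm on $L^2$. If (1) holds and $\mu$ is the restriction of $\tilde\mu$ to $t<T$, we say that $(u^n)$ *generates* $(u,\mu)$.

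## 2 Uniform estimates

### 2.1 The fields of the coils

Let $A^\varepsilon$ solve $\varepsilon^2\partial_t^2A^\varepsilon-\Delta A^\varepsilon=\sum_ju_jz_j$ with zero initial data. It is divergence free. Therefore $(-\partial_tA^\varepsilon,\varepsilon^{-1}\operatorname{curl}A^\varepsilon)$ solves Maxwell's equations with the coil current as the only source.

Let $G_j$ solve $\partial_s^2G_j=\Delta G_j$ with $G_j(0)=0$ and $\partial_sG_j(0)=z_j$. Since $\operatorname{div}z_j=0$, we have $\int z_j\,dx=0$. For $|x|\le R$ and large $s$, Poisson's formula thus reads

$$
G_j(s,x)=\frac1{2\pi}\int\Big(\frac1{\sqrt{s^2-|x-y|^2}}-\frac1s\Big)z_j(y)\,dy.
$$

Hence $\|G_j(s)\|_{C^m(B_R)}\le C_{m,R}(1+s)^{-3}$. We may therefore define $a_j(k,x)=\int_0^\infty e^{iks}G_j(s,x)\,ds$, and Duhamel's formula becomes

$$
A^\varepsilon(t,x)=\sum_j\int_0^\infty G_j(s,x)u_j(t-\varepsilon s)\,ds=\sum_ja_j(\varepsilon D_t,x)u_j.\tag{2}
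$$

As a function of $k$ with values in $C^m(\overline{B_R})$, $a_j$ is continuous and vanishes at infinity. Also $a_j(-k)=\overline{a_j(k)}$.

For $k>0$, $a_j(k)$ is the outgoing solution of the Helmholtz equation, that is, $a_j(k)=\Gamma_k*z_j$ with $\Gamma_k(x)=\frac i4H_0^{(1)}(k|x|)$. The function $\frac i4H_0^{(1)}(r)+\frac1{2\pi}J_0(r)\log r$ is even and entire. Consequently,

$$
a_j(k)=\tilde a_j(k)+\gamma_j(k)\log k,\qquad\gamma_j(k)=-\frac1{2\pi}J_0(k|\cdot|)*z_j,\tag{3}
$$

where $\tilde a_j$ and $\gamma_j$ are entire in $k$ with values in each $C^m(\overline{B_R})$. Finally, $a_j(0)=(-\Delta)^{-1}z_j$.

**Lemma 3.** *For all $\alpha$, $m$, and $R\ge2$:*

i) $|\partial_x^\alpha a_j(k,x)|\le C_\alpha(1+|x|)^{-1/2}$ *for all $k$ and $x$,*

ii) $\|A^\varepsilon\|_{L^\infty C^m(B_R)}\le C_{m,R}\,\varepsilon^{-1/2}\|u\|_{L^2}$,

iii) $\|A^\varepsilon\|^2_{L^2C^m(B_R)}\le C_m\log R\,\|u\|^2_{L^2}$.

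*Proof.* Let $\zeta\in C_c^\infty(\mathbb R^2)$ have mean zero. For $k\ge1$ we have $|\Gamma_k(x)|\le C|x|^{-1/2}$. For $0<k\le1$ we write $\zeta$ as the divergence of a test function and use $|\nabla\Gamma_k(x)|\le C(|x|^{-1}+|x|^{-1/2})$. In both cases $|\Gamma_k*\zeta(x)|\le C_\zeta(1+|x|)^{-1/2}$. This proves i). Part ii) follows from (2) and the Cauchy-Schwarz inequality.

For iii), let $\varphi$ be a component of $\partial_x^\alpha A^\varepsilon$. The angular derivative $\partial_\theta=x^\perp\cdot\nabla$ commutes with $\Delta$. So $\varphi$, $\partial_\theta\varphi$, and their Cartesian derivatives all have the form (2), with $z_j$ replaced by test functions of mean zero. By the bound just proved and Plancherel's theorem,

$$
\int|\partial_r^a\partial_\theta^b\varphi(t,x)|^2dt\le\frac{C\|u\|_{L^2}^2}{|x|},\qquad a,b\le1,\quad|x|\ge1.
$$

The one-dimensional Sobolev inequality in $r$ and in $\theta$ gives

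$$
\sup_{1\le|x|\le R}|\varphi|^2\le C\sum_{a,b\le1}\int_1^R\int_0^{2\pi}|\partial_r^a\partial_\theta^b\varphi|^2\,d\theta\,dr,
$$

with $C$ independent of $R\ge2$. Integration in time yields the factor $\log R$. On $B_1$ we use (2) and Young's inequality. ∎

### 2.2 The fields of the plasma

We define the radiation field $(e,b)$ of the plasma by

$$
E=-\partial_tA^\varepsilon+E[\rho_f]+e,\qquad B=\varepsilon^{-1}\operatorname{curl}A^\varepsilon+b.
$$

It is small even though $j_f$ may oscillate rapidly. The proof uses the trace estimate familiar from [1].

**Lemma 4.** *If $f$ vanishes for $|x|>R$ on $[0,\tau]$, then*

$$
\sup_{t\le\tau}\|(e,b)(t)\|_{H^m}\le C\sqrt{\varepsilon R}\,\|j_f\|_{L^2(0,\tau;H^m)}.
$$

*Proof.* Let $\mathbb P$ be the projection onto divergence free fields and let $\Lambda=\sqrt{-\Delta}$. Conservation of charge gives $\partial_tE[\rho_f]=-(1-\mathbb P)j_f$. Hence $(e,b)$ solves Maxwell's equations with current $\mathbb Pj_f$ and zero data:

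$$
e=-\int_0^t\cos\frac{(t-s)\Lambda}\varepsilon\,\mathbb Pj_f\,ds,\qquad b=\int_0^t\sin\frac{(t-s)\Lambda}\varepsilon\,\Lambda^{-1}\operatorname{curl}j_f\,ds.
$$

It suffices to estimate $\int e^{\pm is\Lambda/\varepsilon}\varphi(s)\,ds$ in $L^2$ for $\varphi=1_{[0,t]}\partial_x^\alpha j_f$.

If $\psi$ is supported in $\overline{B_R}$, integrating $\partial_r|\hat\psi|^2$ from $r$ to $\infty$ shows that

$$
\int_{|\eta|=r}|\hat\psi|^2dS\le2\|\hat\psi\|_{L^2}\|\nabla\hat\psi\|_{L^2}\le CR\|\psi\|_{L^2}^2.
$$

Apply this, for each $r$, to $\psi_r=\int e^{\pm isr/\varepsilon}\varphi(s)\,ds$. Plancherel's theorem, first in space and then in time, gives

$$
\Big\|\int e^{\pm is\Lambda/\varepsilon}\varphi\,ds\Big\|_{L^2}^2=C\int_0^\infty\int_{|\eta|=r}|\hat\psi_r|^2\,dS\,dr\le CR\int_0^\infty\|\psi_r\|_{L^2}^2\,dr\le CR\varepsilon\|\varphi\|_{L^2L^2}^2.\qquad∎
$$

### 2.3 Estimates on the density

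The force $-\partial_tA^\varepsilon$ is unbounded as $\varepsilon\to0$. Passing to the canonical momentum removes it, but leaves a term $|A^\varepsilon|^2$ that is only bounded in $L^1$ in time. We remove this term too, by a change of gauge. Put

$$
W^\varepsilon=\frac12\int_0^t|A^\varepsilon|^2ds,\qquad\xi=p+A^\varepsilon+\nabla W^\varepsilon,\qquad g^\varepsilon(t,x,\xi)=f(t,x,p).
$$

Then $\rho_{g^\varepsilon}=\rho_f$. Along characteristics,

$$
\dot\xi_i=v\cdot\partial_i(A^\varepsilon+\nabla W^\varepsilon)+\tfrac12\partial_i|A^\varepsilon|^2+E[\rho_f]_i+K_i^\varepsilon,\qquad K^\varepsilon:=e-\varepsilon v^\perp b.
$$

Thus $g^\varepsilon$ solves a system of the form

$$
\partial_tg+\{g,h\}+(E[\rho_g]+K)\cdot\partial_\xi g=0,\qquad g(0)=\mathring f,\qquad\operatorname{div}_\xi K=0,\tag{GV}
$$

with $K=K^\varepsilon$ and $h^\varepsilon=\varepsilon^{-2}(\sqrt{1+\varepsilon^2|p|^2}-1)-\frac12|A^\varepsilon|^2$. We have $v=\partial_\xi h^\varepsilon$ and

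$$
h^\varepsilon=\frac12|\xi-\nabla W^\varepsilon|^2-A^\varepsilon\cdot(\xi-\nabla W^\varepsilon)+r^\varepsilon,\qquad r^\varepsilon=-\frac{\varepsilon^2|p|^4}{2\big(1+\sqrt{1+\varepsilon^2|p|^2}\big)^2}.\tag{4}
$$

The next lemma is the usual regularity argument for the planar Vlasov-Poisson system [19], with coefficients that are only square integrable in time.

**Lemma 5.** *Let $m\ge4$. Let $g$ solve* (GV) *on $[0,\tau]$, $\tau\le T$, be smooth in $(x,\xi)$, and be supported in $Q_R$. Assume*

$$
\|h\|_{L^2(0,\tau;C^{m+1}(Q_R))}+\|K\|_{L^2(0,\tau;H^m(Q_R))}\le M.
$$

*Then $\|g\|_{L^\infty(0,\tau;H^m)}+\|\partial_tg\|_{L^2(0,\tau;H^{m-1})}\le C(m,M,R)$.*

*Proof.* Let $Z$ be the divergence free vector field that transports $g$. Since $\|g(t)\|_\infty$ is constant, $\rho_g$ is bounded. Put $y=e+\|\nabla g\|_\infty$, where $e$ is Euler's number. By Remark 2 i) and $H^4(Q_R)\subset C^1(Q_R)$,

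$$
\|Z(t)\|_{C^1(Q_R)}\le\lambda(t)+C\log y(t),\qquad\|\lambda\|_{L^2}\le C.
$$

Differentiating along characteristics gives $\log y(t)\le C+C\int_0^t(\lambda+\log y)\,ds$. So $y\le C$.

Moser's commutator estimate [17] now yields

$$
\frac d{dt}\|g\|_{H^m}\le C\|Z\|_{C^1(Q_R)}\|g\|_{H^m}+C\|Z\|_{H^m(Q_R)}\|\nabla g\|_\infty.
$$

Since $\|E[\rho_g]\|_{H^m(B_R)}\le C\|g\|_{H^m}$, Gronwall's inequality bounds $\|g\|_{H^m}$. The estimate on $\partial_tg=-Z\cdot\nabla g$ follows because $H^{m-1}(Q_R)$ is an algebra. ∎

### 2.4 A-priori bounds on the support

**Lemma 6.** *For every $M$ there is $R$ with the following property. For each $m\ge4$ there are $\varepsilon_0,C>0$ such that, if $\varepsilon\le\varepsilon_0$, $u\in\mathcal U_\varepsilon$, and $\|u\|_{L^2}\le M$, then $g^\varepsilon$ is supported in $Q_R$ and*

$$
\|g^\varepsilon\|_{L^\infty H^m}+\|\partial_tg^\varepsilon\|_{L^2H^{m-1}}\le C,\qquad\|r^\varepsilon\|_{L^2C^{m+1}(Q_R)}+\|K^\varepsilon\|_{L^2H^m(Q_R)}\le C\sqrt\varepsilon.
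$$

*Proof.* Let $[0,\tau]\subset[0,T]$ be the largest interval on which $\|(e,b)\|_{H^m}\le1$. There $|K^\varepsilon|\le C$, with $C$ independent of $m$, because $\varepsilon|v|\le1$.

We first bound the support. Let $R_1\ge2$ be so large that $B_{R_1}$ contains $\operatorname{supp}\mathring\rho$, and put $\alpha(t)=\|A^\varepsilon(t)\|_{C^1(B_{R_1})}$. The momentum $q=p+A^\varepsilon$ satisfies

$$
\dot q_i=v\cdot\partial_iA^\varepsilon+E[\rho_f]_i+K_i^\varepsilon.
$$

Let $P(t)$ be one plus the maximum of $|q|$ on the support of $f$ up to time $t$. Then $\|\rho_f\|_\infty\le CP^2$, so $\|E[\rho_f]\|_\infty\le CP$ by conservation of mass. As long as the particles stay in $B_{R_1}$, we have $|v|\le P+C\alpha$, and therefore

$$
P(t)\le C+C\int_0^t\left(\alpha^2+(1+\alpha)P\right)ds.
$$

By Lemma 3 iii) and Gronwall's inequality, both $P$ and the distance travelled by a particle are at most

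$$
C\log R_1\,\exp\big(C\sqrt{\log R_1}\big)=o(R_1),
$$

with $C$ independent of $R_1$. For $R_1=R_1(M)$ large, no particle reaches $\partial B_{R_1}$. Since $\xi=q+\nabla W^\varepsilon$ and $|\nabla W^\varepsilon|\le C\int_0^T\alpha^2dt$, the support of $g^\varepsilon$ lies in some $Q_R$ with $R=R(M)$.

Next, Lemma 3 bounds $W^\varepsilon$ in $L^\infty C^{m+2}(B_R)$. Regard $p=\xi-A^\varepsilon-\nabla W^\varepsilon$ as a function of $(x,\xi)$, and let $\pi(t)$ be one plus its $C^{m+1}(Q_R)$-norm. Then $\|\pi\|_{L^2}\le C$ and $\pi\le C\varepsilon^{-1/2}$. In particular $\varepsilon p$ is bounded in $C^{m+1}(Q_R)$, and (4) gives

$$
\|r^\varepsilon(t)\|_{C^{m+1}(Q_R)}\le C\varepsilon^2\pi(t)^4\le C\sqrt\varepsilon\,\pi(t).
$$

Hence $h^\varepsilon$ is bounded in $L^2C^{m+1}(Q_R)$. Moreover,

$$
\|K^\varepsilon\|_{H^m(Q_R)}\le C\big(1+\|h^\varepsilon\|_{C^{m+1}(Q_R)}\big)\|(e,b)\|_{H^m}.\tag{5}
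$$

So Lemma 5 applies on $[0,\tau]$, and $j_f=\int g^\varepsilon\partial_\xi h^\varepsilon\,d\xi$ is bounded in $L^2(0,\tau;H^m)$. Lemma 4 now gives $\|(e,b)\|_{H^m}\le C\sqrt\varepsilon$ on $[0,\tau]$. For small $\varepsilon$ this forces $\tau=T$, and (5) completes the proof. ∎

## 3 The control-to-state operator

### 3.1 The limit system

To a relaxed control $(u,\mu)$ we assign

$$
A=\sum_ju_j(t)a_j(0,x),\qquad W=\frac12\int_0^t|A|^2ds+\frac12\sum_{i,j}\int_{[0,t]\times\mathbb R}a_i(k,x)\cdot\overline{a_j(k,x)}\,d\mu_{ij}(s,k).\tag{6}
$$

Both are real. By Lemma 3 i), $A\in L^2C_b^m$ and $W\in L^\infty C_b^m$ for all $m$. The limit system is

$$
\left.\begin{aligned}
&\partial_tg+\{g,h\}+E[\rho_g]\cdot\partial_\xi g=0,\qquad g(0)=\mathring f,\\
&h=\tfrac12|\xi-\nabla W|^2-A\cdot(\xi-\nabla W).
\end{aligned}\right\}\tag{VP}
$$

By a solution we mean a compactly supported distributional solution that belongs to $C([0,T];H^m)$ for all $m$.

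To see the meaning of (VP), suppose that $A$ and $W$ are smooth in time. Then $f(t,x,p)=g(t,x,p+A+\nabla W)$ solves

$$
\partial_tf+p\cdot\partial_xf+\left(E[\rho_f]-\partial_tA-p^\perp\operatorname{curl}A-\nabla V\right)\cdot\partial_pf=0,\qquad V=\partial_tW-\tfrac12|A|^2.\tag{7}
$$

Compared with (MS), there are two new forces: the induced field $-\partial_tA$, and the force of the ponderomotive potential $V$, which is linear in $\mu$. Atoms of $\mu$ in time are instantaneous momentum kicks.

**Lemma 7.** *Let $g$ and $g'$ solve* (VP) *on $[0,\tau]$ with Hamiltonians $h$ and $h'$, and let both be supported in a compact set $Q$. Then*

$$
\sup_{t\le\tau}\|g'(t)-g(t)\|_{L^2}\le C\|\nabla(h'-h)\|_{L^1(0,\tau;L^\infty(Q))},
$$

*where $C$ depends only on $T$, $Q$, and $\|\nabla g\|_\infty$. In particular, solutions are unique.*

*Proof.* Let $Z'$ be the vector field transporting $g'$. The difference $\delta=g'-g$ solves

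$$
\partial_t\delta+Z'\cdot\nabla\delta=-E[\rho_\delta]\cdot\partial_\xi g-\{g,h'-h\}.
$$

The field $Z'$ is divergence free, and $\|E[\rho_\delta]\cdot\partial_\xi g\|_{L^2}\le C\|\delta\|_{L^2}$. The claim follows from Gronwall's inequality. ∎

### 3.2 Passage to the limit

From now on $\varepsilon_n\to0$ and $u^n\in\mathcal U_{\varepsilon_n}$. The superscript $n$ marks the corresponding quantities of Section 2.

**Lemma 8.** *Let $(u,\mu)$ be a relaxed control. Assume $u^n\rightharpoonup u$ in $L^2$ and $W^n\to W$ in $L^1_{\rm loc}([0,T]\times\mathbb R^2)$. Then* (VP) *has a solution $g$, and $g^n\to g$ in $C([0,T];H^m)$ for every $m$.*

*Proof.* For fixed $x$, the multipliers $a_j(\varepsilon_nD_t,x)$ and their adjoints converge strongly to $a_j(0,x)$. By (2) and Lemma 3, $A^n\rightharpoonup A$ in $L^2H^m(B_R)$. The $W^n$ are bounded in every $L^\infty C^m(B_R)$, so by interpolation they converge in every $L^4C^m(B_R)$. By (4) and Lemma 6, $h^n\rightharpoonup h$ and $K^n\to0$ in $L^2H^m(Q_R)$.

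Lemma 6 and the Arzelà-Ascoli theorem show that $(g^n)$ is precompact in every $C([0,T];H^m)$. We can therefore pass to the limit in (GV) along subsequences. By Lemma 7 the whole sequence converges. ∎

**Lemma 9.** *Let $\|u^n\|_{\varepsilon_n}$ be bounded, and let $(u^n)$ generate $(u,\mu)$. Then*

$$
\mathcal C(u,\mu)\le\liminf_{n\to\infty}\|u^n\|_{\varepsilon_n}^2\qquad\text{and}\qquad W^n\to W\ \text{ in }L^1_{\rm loc}.
$$

*If moreover $\varepsilon_n\|\partial_tu^n\|_{L^2}\to0$, then $\mu$ is concentrated on $\{k=0\}$.*

*Proof.* Let $\chi\in C_c^\infty((-1,T))$ with $0\le\chi\le1$, and let $\sigma\in C_c(\mathbb R)$ with $|\sigma|^2\le w$. Since the controls start from rest, $\chi u^n\in H^2(\mathbb R)$. Plancherel's theorem and the product rule give

$$
\|\sigma(\varepsilon_nD_t)(\chi u^n)\|_{L^2}\le\|\chi u^n\|_{\varepsilon_n}\le(1+C_\chi\varepsilon_n)\|u^n\|_{\varepsilon_n}.
$$

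By (1), the square of the left side converges to

$$
|\sigma(0)|^2\|\chi u\|_{L^2}^2+\int\chi^2|\sigma|^2\,d\operatorname{tr}\mu.
$$

Letting $\chi\uparrow1$ and $|\sigma|^2\uparrow w$ proves the lower bound. The last assertion follows in the same way with $|\sigma(k)|\le|k|$.

Now fix $x$ and write

$$
A^n(\cdot,x)=\sum_ja_j(\varepsilon_nD_t,x)u_j+\sum_ja_j(\varepsilon_nD_t,x)y_j^n.
$$

The first sum converges to $A$ strongly in $L^2(\mathbb R)$, and the second converges weakly to zero. By (1), $|A^n(t,x)|^2dt$ converges vaguely to $|A|^2dt$ plus the time marginal of $\sum_{i,j}a_i\cdot\overline{a_j}\,\tilde\mu_{ij}$. All these measures vanish on $t<0$. Hence $W^n(t,x)\to W(t,x)$ for every $t<T$ that is not an atom of the time marginal of $\operatorname{tr}\mu$. We conclude by dominated convergence. ∎

### 3.3 Approximation of relaxed controls

**Lemma 10.** *For every relaxed control $(u,\mu)$ there are $u^\varepsilon\in C_c^\infty((0,T);\mathbb R^N)$ such that, as $\varepsilon\to0$,*

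$$
u^\varepsilon\rightharpoonup u\ \text{ in }L^2,\qquad W^\varepsilon\to W\ \text{ in }L^1_{\rm loc},\qquad\|u^\varepsilon\|_\varepsilon^2\to\mathcal C(u,\mu).
$$

*Proof.* Suppose first that $u\in C_c^\infty((0,T))$ and

$$
\mu=\sum_lc_l(t)c_l(t)^*\,dt\otimes\delta_{k_l},
$$

a finite sum with distinct $k_l>0$ and $c_l\in C_c^\infty((0,T);\mathbb C^N)$. Put

$$
u^\varepsilon=u+\sqrt2\sum_l\operatorname{Re}\big(c_le^{-ik_lt/\varepsilon}\big).
$$

By (2), for each $x$,

$$
A^\varepsilon=A+\sqrt2\sum_l\operatorname{Re}\Big(e^{-ik_lt/\varepsilon}\sum_jc_{l,j}a_j(k_l,x)\Big)+o(1)\quad\text{in }L^2(\mathbb R).
$$

The three assertions follow from the Riemann-Lebesgue lemma and dominated convergence.

A general $(u,\mu)$ is approximated by such pairs, with convergence of $u$ in $L^2$, of $W$ in $L^1_{\rm loc}$, and of the cost. To see this, restrict $\mu$ to a large compact set, divide that set into small cells, and move the mass of each cell to one point. Decomposing the resulting matrices gives a finite sum of measures $cc^*\delta_{(t,k)}$. Replacing $(c,k)$ by $(\bar c,-k)$ changes neither $W$ nor the cost. After a small shift we may thus assume that the frequencies are positive and distinct. Finally, replace each $\delta_t$ by $\varphi^2dt$ with $\varphi\in C_c^\infty((0,T))$ concentrated near $t$.

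The weak topology is metrizable on bounded subsets of $L^2$, so a diagonal argument finishes the proof. ∎

By Remark 2 ii), these controls belong to $\mathcal U_\varepsilon$ for small $\varepsilon$. Combining Lemmas 6 to 10, we arrive at the following description of all limits of bounded cost.

**Theorem 11.** *Assume Condition 1.*

i) *For every relaxed control,* (VP) *has a unique solution $g$. Its support and the norms $\|g\|_{L^\infty H^m}$ and $\|\partial_tg\|_{L^2H^m}$ are bounded in terms of $\mathcal C(u,\mu)$ and $m$. We write $\rho[u,\mu]=\rho_g$.*

ii) *If $\|u^n\|_{\varepsilon_n}$ is bounded, then a subsequence generates a relaxed control $(u,\mu)$. Along it, $\rho_{f^n}\to\rho[u,\mu]$ in every $C([0,T];H^m)$, and $\mathcal C(u,\mu)\le\liminf\|u^n\|^2_{\varepsilon_n}$.*

iii) *For every relaxed control $(u,\mu)$ there are $u^\varepsilon\in\mathcal U_\varepsilon$ such that $u^\varepsilon\rightharpoonup u$, $\rho_{f^\varepsilon}\to\rho[u,\mu]$ in every $C([0,T];H^m)$, and $\|u^\varepsilon\|_\varepsilon^2\to\mathcal C(u,\mu)$.*

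## 4 Optimal control problem

### 4.1 Convergence of minimizers

The limit problem is to minimize, over all relaxed controls,

$$
\mathcal J(u,\mu):=\frac12\|\rho[u,\mu]-\rho_d\|_{L^2}^2+\frac\beta2\,\mathcal C(u,\mu).\tag{P$_0$}
$$

We call $(u^n)$ *almost minimizing* if $\mathcal J_{\varepsilon_n}(u^n)-\inf\mathcal J_{\varepsilon_n}\to0$. This includes every sequence of exact minimizers.

**Theorem 12.** *Assume Condition 1. Problem* (P$_0$) *has a minimizer, and*

$$
\lim_{\varepsilon\to0}\ \inf_{\mathcal U_\varepsilon}\mathcal J_\varepsilon=\min\mathcal J.
$$

*Every almost minimizing sequence has a subsequence that generates a minimizer $(u,\mu)$ of* (P$_0$). *Along it, $\rho_{f^n}\to\rho[u,\mu]$ in every $C([0,T];H^m)$ and $\|u^n\|_{\varepsilon_n}^2\to\mathcal C(u,\mu)$.*

*Proof.* Theorem 11 iii) gives $\limsup_{\varepsilon\to0}\inf\mathcal J_\varepsilon\le\inf\mathcal J<\infty$. Hence an almost minimizing sequence has bounded cost. By Theorem 11 ii), a subsequence generates a relaxed control with

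$$
\mathcal J(u,\mu)\le\liminf\mathcal J_{\varepsilon_n}(u^n)\le\limsup\mathcal J_{\varepsilon_n}(u^n)\le\inf\mathcal J.
$$

So equality holds throughout. The tracking terms converge, and therefore the costs do as well. Since $\varepsilon_n\to0$ was arbitrary, the minimal values converge. ∎

### 4.2 Optimality conditions

Let $(u,\mu)$ minimize (P$_0$), with state $g$ supported in $Q_R$. We vary $\mu$ only. The linearized operator is

$$
\mathcal T\delta=\partial_t\delta+\{\delta,h\}+E[\rho_g]\cdot\partial_\xi\delta+E[\rho_\delta]\cdot\partial_\xi g.
$$

The first three terms describe transport by a volume preserving flow, which also transports $\operatorname{supp}g$. The last term is bounded on $L^2$ functions with a fixed compact support. Duhamel's formula and Gronwall's inequality thus give

$$
\|\delta\|_{L^\infty L^2}\le C\|\mathcal T\delta\|_{L^1L^2}\tag{8}
$$

for such functions $\delta$ with $\delta(0)=0$. If $F\in L^1L^2$ and $\operatorname{supp}F(t)\subset\operatorname{supp}g(t)$, Picard iteration yields a solution of $\mathcal T\delta=F$, $\delta(0)=0$, with the same support property.

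For $\omega\in L^2C^2(\overline{B_R})$ let $\delta_\omega$ be this solution for $F=\{g,\nabla\omega\cdot\partial_\xi h\}$. Put

$$
\mathcal L\omega=\langle\rho_g-\rho_d,\rho_{\delta_\omega}\rangle_{L^2},\qquad\ell_t(\psi)=\mathcal L(1_{[t,T]}\psi).
$$

By (8), $\mathcal L$ is bounded. Hence $\ell_t$ is a bounded functional on $C^2(\overline{B_R})$ that depends continuously on $t\in[0,T]$. It measures the first order effect of the kick $p\mapsto p-\nabla\psi(x)$ at time $t$. We extend it complex linearly and define the Hermitian matrix

$$
S_{ij}(t,k)=\beta w(k)\delta_{ij}+\ell_t\big(a_i(k)\cdot\overline{a_j(k)}\big).
$$

**Theorem 13.** *Assume Condition 1, and let $(u,\mu)$ minimize* (P$_0$). *Then $S(t,k)$ is positive semidefinite for all $(t,k)\in[0,T)\times\mathbb R$, and $\mu$ is supported in*

$$
\Sigma=\{(t,k)\mid\det S(t,k)=0\}.
$$

*The set $\Sigma$ is bounded, and for every $t$ only finitely many $k$ satisfy $(t,k)\in\Sigma$.*

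*Proof.* Let $\nu$ be either $-\mu$ or $cc^*\delta_{(t,k)}$ with $c\in\mathbb C^N$. For $0\le s\le1$, the pair $(u,\mu+s\nu)$ is a relaxed control. Its potential (6) is $W+s\omega$, where

$$
\omega=\frac12\sum_{i,j}\int1_{[t,T]}\,a_i(k)\cdot\overline{a_j(k)}\,d\nu_{ij}(t,k).
$$

Its Hamiltonian is $h_s=h-s\nabla\omega\cdot\partial_\xi h+\frac{s^2}2|\nabla\omega|^2$.

Let $g_s$ be the corresponding state and $\delta=g_s-g$. By Theorem 11 i), the $g_s$ have a common compact support and are bounded in every $L^\infty H^m$. Lemma 7 gives $\|\delta\|_{L^\infty L^2}=O(s)$, so $\|\nabla\delta\|_\infty\to0$ by interpolation. Subtracting the two equations, we obtain

$$
\mathcal T\delta=-\{g,h_s-h\}-\{\delta,h_s-h\}-E[\rho_\delta]\cdot\partial_\xi\delta=s\{g,\nabla\omega\cdot\partial_\xi h\}+o(s)
$$

in $L^1L^2$. By (8), $\delta=s\delta_\omega+o(s)$ in $L^\infty L^2$. Minimality therefore implies

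$$
0\le\frac d{ds}\Big|_{s=0^+}\mathcal J(u,\mu+s\nu)=\mathcal L\omega+\frac\beta2\int w\,d\operatorname{tr}\nu=\frac12\sum_{i,j}\int S_{ij}\,d\nu_{ij}.
$$

The point masses show that $S\ge0$. Then $\nu=-\mu$ gives $\int\lambda_{\min}(S)\,d\operatorname{tr}\mu\le0$, where $\lambda_{\min}$ is the smallest eigenvalue. Since $S$ is continuous, $\operatorname{supp}\mu\subset\Sigma$.

The term $\ell_t(a_i\cdot\overline{a_j})$ is bounded, while $w(k)\to\infty$. So there is $k_*$ such that $S(t,k)$ is positive definite for all $t$ and all $|k|\ge k_*$. Now fix $t$. By (3), $k\mapsto\det S(t,k)$ is a log-polynomial, and we have just seen that it is not identically zero. By Remark 2 iii) it has finitely many zeros in $(0,k_*]$. Negative $k$ are covered by $S(t,-k)=\overline{S(t,k)}$. ∎

Thus the oscillating part of an optimal current asymptotically has a line spectrum, although the cost in (P$_\varepsilon$) is an ordinary Hilbert norm. The lines, and their number, may change with time.

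### 4.3 Comparison with slowly varying currents

It remains to show that nonzero frequencies really occur. We call a relaxed control *quasi-static* if $\mu$ is concentrated on $\{k=0\}$, and denote by $m_{\rm qs}(\beta)$ the infimum of $\mathcal J$ over these controls. By Lemma 9 and Theorem 11,

$$
\liminf_{n\to\infty}\mathcal J_{\varepsilon_n}(u^n)\ge m_{\rm qs}(\beta)\qquad\text{whenever }\varepsilon_n\|\partial_tu^n\|_{L^2}\to0.\tag{9}
$$

Likewise, let $m_{\rm ms}(\beta)$ be the infimum of $\frac12\|\rho_f-\rho_d\|^2_{L^2}+\frac\beta2\|u\|_{L^2}^2$ over smooth $u$ and the corresponding classical solutions of (MS).

For a quasi-static control, $A+\nabla W$ takes values in the finite-dimensional space

$$
\mathcal Y=\operatorname{span}\left\{a_j(0),\ \nabla\big(a_i(0)\cdot a_j(0)\big)\mid1\le i,j\le N\right\}.
$$

Put $V_k=\frac12|a_1(k)|^2$. The logarithm in (3) prevents these potentials from spanning a finite-dimensional space on any disc.

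**Lemma 14.** *If $\mathring f\not\equiv0$, there is $k>0$ such that $\operatorname{div}(\mathring\rho\nabla V_k)\notin\{\operatorname{div}(\mathring\rho Y)\mid Y\in\mathcal Y\}$.*

*Proof.* Suppose not, and choose a closed disc $D$ on which $\mathring\rho>0$. If $\operatorname{div}(\mathring\rho\nabla\psi)=0$, then $\int\mathring\rho|\nabla\psi|^2dx=0$, so $\psi$ is constant on $D$. Hence the restrictions $V_k|_D$ lie in a finite-dimensional space $\mathcal F\subset C(D)$.

Apply to $V_k$ a continuous functional that annihilates $\mathcal F$. By (3) this gives a log-polynomial that vanishes identically, so all its coefficients vanish. The coefficient of $\log^2k$ shows that $\Psi_k:=|\gamma_1(k)|^2$ satisfies $\Psi_k|_D\in\mathcal F$. The $\Psi_k$ are real analytic in $x$. Therefore they span a finite-dimensional space $\mathcal G$ of functions on $\mathbb R^2$.

Every linear functional on $\mathcal G$ is a combination of point evaluations, so its value on $\Psi_k$ is analytic in $k$. It follows that, for every $\kappa>0$, the $\Psi_k$ with $0<k<\kappa$ already span $\mathcal G$.

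The Fourier transform of $\gamma_1(k)$ is a nonzero multiple of $\hat z_1$ times arc length on the circle $|\eta|=k$. Hence $\hat\Psi_k$ is supported in $|\eta|\le2k$. So every element of $\mathcal G$ has Fourier support in $\{0\}$ and is a polynomial. It also tends to zero at infinity, and thus $\mathcal G=\{0\}$. Then $\hat z_1$ vanishes on every circle about the origin, which contradicts $z_1\ne0$. ∎

**Theorem 15.** *Let $T$, $\beta_1$, $\beta_2$, the coils, and $\mathring f\not\equiv0$ be as in Condition 1. There are a smooth compactly supported target $\rho_d$ and a constant $C_0$ such that $\min\mathcal J\le C_0\beta$ for all $\beta>0$, whereas*

$$
\lim_{\beta\to0}\frac{m_{\rm qs}(\beta)}\beta=\lim_{\beta\to0}\frac{m_{\rm ms}(\beta)}\beta=\infty.
$$

*In particular, for this target and all sufficiently small $\beta$:*

i) $\lim_{\varepsilon\to0}\inf\mathcal J_\varepsilon<m_{\rm ms}(\beta)$,

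ii) *every minimizer of* (P$_0$) *gives positive mass to $\{k\ne0\}$,*

iii) *every almost minimizing sequence satisfies $\liminf\varepsilon_n\|\partial_tu^n\|_{L^2}>0$.*

*Proof.* Take $k$ from Lemma 14. Let $\mu^*$ have the single nonzero entry $\mu^*_{11}=\delta_{(0,k)}$, and put $\rho_d=\rho[0,\mu^*]$. Then $\min\mathcal J\le\frac\beta2w(k)$. For this control $A=0$ and $W=V_k$, so (VP) is autonomous and $\rho_d$ is smooth. With $\mathring j=\int p\mathring f\,dp$, the continuity equation gives

$$
\partial_t\rho_d(0)=-\operatorname{div}(\mathring j-\mathring\rho\nabla V_k).\tag{10}
$$

Suppose that $m_{\rm qs}(\beta)/\beta$ stays bounded along a sequence $\beta\to0$. Then there are quasi-static controls of bounded cost whose states $g_n$ satisfy $\rho_{g_n}\to\rho_d$ in $L^2$. The fields $Y_n=A_n+\nabla W_n$ are bounded in $L^2(0,T;\mathcal Y)$, and

$$
\partial_t\rho_{g_n}+\operatorname{div}\int\xi g_n\,d\xi=\operatorname{div}(\rho_{g_n}Y_n).
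$$

By Theorem 11 i), along a subsequence $g_n\to g$ in every $C([0,T];H^m)$, with a common compact support, and $Y_n\rightharpoonup Y$. Hence $g(0)=\mathring f$ and

$$
\partial_t\rho_d+\operatorname{div}\int\xi g\,d\xi=\operatorname{div}(\rho_dY).\tag{11}
$$

Average (11) over $[0,t]$ and let $t\to0$. By (10), the left side tends uniformly to $\operatorname{div}(\mathring\rho\nabla V_k)$. On the right side we use $\|\rho_d(s)-\mathring\rho\|_{C^1}\le Cs$. Replacing $\rho_d$ by $\mathring\rho$ therefore causes an error of at most $C\int_0^t\|Y\|_{\mathcal Y}\,ds\to0$. Thus

$$
\operatorname{div}(\mathring\rho\nabla V_k)=\lim_{t\to0}\operatorname{div}\Big(\mathring\rho\,\frac1t\int_0^tY\,ds\Big).
$$

Finite-dimensional spaces are closed, so this contradicts Lemma 14.

For (MS) the argument is the same. The magnetic force does not change $|p|$, and $\|E[\rho_f]\|_\infty\le C\max_{\operatorname{supp}f}|p|$. So the supports are bounded independently of $u$. Lemma 5, with $h=\frac12|p|^2$ and $K$ the magnetic force, gives the required compactness for controls bounded in $L^2$. We arrive at (11) with $Y=0$, which is again impossible.

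Assertions i) to iii) now follow from Theorem 12 and (9). ∎

### 4.4 A remote coil

The difference between the two models is most visible for a coil that does not touch or surround the plasma. Let $\Omega$ and $\Omega'$ be open discs with disjoint closures. Let $N=1$ and $z=\nabla^\perp\psi$, where $\psi$ belongs to the Fréchet space $\mathcal X$ of real smooth functions supported in $\overline{\Omega'}$. Then $\operatorname{curl}(-\Delta)^{-1}z=-\psi$. In (MS), such a coil exerts no force in $\Omega$, whatever its current.

The next lemma uses products of plane waves, in the manner of Calderón [6].

**Lemma 16.** *For a residual set of $\psi\in\mathcal X$ the following holds. Every real $V\in C^\infty(\mathbb R^2)$ can be approximated in $C^2(\overline\Omega)$ by finite sums $c+\sum_l\lambda_l|a(k_l)|^2$ with $c\in\mathbb R$ and $\lambda_l,k_l>0$.*

*Proof.* We have $|a(k)|^2=|\nabla\Gamma_k*\psi|^2$. First we show that, for fixed $k>0$, every complex combination of plane waves $e^{i\kappa\cdot x}$ with $|\kappa|=k$ lies in the $C^3(\overline\Omega)$-closure of $\{\Gamma_k*\psi\mid\psi\in\mathcal X\}$.

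Let $\nu$ be a complex distribution supported in $\overline\Omega$ with $\operatorname{Re}\langle\nu,\Gamma_k*\psi\rangle=0$ for all $\psi\in\mathcal X$. Then $y=\Gamma_k*\nu$ satisfies $\operatorname{Re}y=0$ in $\Omega'$, and hence everywhere outside $\overline\Omega$ by analyticity. There $y$ is a series in the outgoing waves $H_n^{(1)}(kr)e^{in\theta}$, while $\bar y=-y$ is a series in the incoming waves $H_n^{(2)}(kr)e^{in\theta}$. As $H_n^{(1)}$ and $H_n^{(2)}$ are linearly independent, $y=0$ outside $\overline\Omega$. So $\nu=-(\Delta+k^2)y$ with $y$ compactly supported, and $\nu$ annihilates the plane waves. The real Hahn-Banach theorem proves the claim.

For $\eta\in\mathbb Q^2$, $\vartheta\in\frac\pi2\mathbb Z$, and $n\in\mathbb N$, let $\mathcal O$ be the set of $\psi\in\mathcal X$ such that

$$
\left\|c+\lambda|\nabla\Gamma_k*\psi|^2-\cos(\eta\cdot x+\vartheta)\right\|_{C^2(\overline\Omega)}<1/n
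$$

for some $c\in\mathbb R$ and $\lambda,k>0$. This set is open. To see that it is dense, let $\psi_0\in\mathcal X$. For large $k>|\eta|$, the function $\psi_1=(1+k^{-2}\Delta)\psi_0$ is close to $\psi_0$, and $\Gamma_k*\psi_1=-k^{-2}\psi_0$ vanishes on $\overline\Omega$.

Choose $\kappa_1,\kappa_2$ of length $k$ with $\kappa_1-\kappa_2=\eta$. Then $y=e^{i(\kappa_1\cdot x+\vartheta)}+e^{i\kappa_2\cdot x}$ satisfies

$$
|\nabla y|^2=2k^2+(2k^2-|\eta|^2)\cos(\eta\cdot x+\vartheta).
$$

By the first step there is $\psi_2\in\mathcal X$ with $\Gamma_k*\psi_2$ arbitrarily close to $y$ in $C^3(\overline\Omega)$. Then $\psi_1+s\psi_2\in\mathcal O$ for every $s>0$, which proves density.

By Baire's theorem, the intersection of the countably many sets $\mathcal O$ is residual. For $\psi$ in this intersection, the closed convex cone of approximable functions contains all real trigonometric polynomials with rational frequencies. These approximate every smooth function in $C^2(\overline\Omega)$. ∎

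**Theorem 17.** *Let $\Omega$ and $\Omega'$ be open discs with disjoint closures. There is one coil $z$, supported in $\overline{\Omega'}$ and depending only on the two discs, with the following property.*

*Assume Condition 1 with $N=1$ and $z_1=z$, and let $V\in C^\infty([0,T]\times\mathbb R^2)$. Let $f_d$ be a smooth solution of*

$$
\partial_tf_d+p\cdot\partial_xf_d+(E[\rho_{f_d}]-\nabla V)\cdot\partial_pf_d=0,\qquad f_d(0)=\mathring f,
$$

*with compact support in $[0,T]\times\Omega\times\mathbb R^2$. Then, for the target $\rho_d=\rho_{f_d}$,*

$$
\lim_{\beta\to0}\ \lim_{\varepsilon\to0}\ \inf_{\mathcal U_\varepsilon}\mathcal J_\varepsilon=0.
$$

*Proof.* Take $\psi$ from Lemma 16 and normalize $z=\nabla^\perp\psi$. Put $W_d=\int_0^tV\,ds$. By (7), $g_d(t,x,\xi)=f_d(t,x,\xi-\nabla W_d)$ solves (VP) with $A=0$ and $W=W_d$. Its support lies in the interior of $Q=\overline\Omega\times\overline{B_R}$ for some $R$.

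Let $t_l=lT/n$. By Lemma 16 there are finitely supported positive measures $\mu_l$ such that

$$
\frac12\int|a(k)|^2d\mu_l(k)-\int_{t_l}^{t_{l+1}}V\,ds
$$

is within $n^{-2}$ of a constant in $C^2(\overline\Omega)$. For the relaxed controls $(0,\mu^n)$ with $\mu^n=\sum_{l<n}\delta_{t_l}\otimes\mu_l$, we then have $\nabla W_n\to\nabla W_d$ in $L^\infty C^1(\overline\Omega)$.

Let $g_n$ be the corresponding states, and let $[0,\tau_n]$ be the largest interval on which $g_n$ is supported in $Q$. By Lemma 7, $\sup_{t\le\tau_n}\|g_n-g_d\|_{L^2}\to0$. On these intervals the charge densities are uniformly bounded, so Remark 2 i) gives $E[\rho_{g_n}]-E[\rho_d]\to0$ uniformly.

Hence the vector fields transporting $g_n$ converge, uniformly on $Q$, to the one transporting $g_d$, which is Lipschitz on $Q$. By Gronwall's inequality, the characteristics starting in $\operatorname{supp}\mathring f$ converge uniformly on $[0,\tau_n]$. For large $n$ they keep a positive distance from $\partial Q$, and so $\tau_n=T$.

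We conclude that $\rho[0,\mu^n]\to\rho_d$ in $L^2$. For each $n$,

$$
\limsup_{\beta\to0}\ \min\mathcal J\le\tfrac12\|\rho[0,\mu^n]-\rho_d\|_{L^2}^2.
$$

Letting $n\to\infty$ and applying Theorem 12 finishes the proof. ∎

As an example, let $\Theta$ be smooth with $\{\Theta\le0\}$ a compact subset of $\Omega$. Let $\mathring f=F(\frac12|p|^2+\Theta(x))$, where $F$ is smooth, positive on $(-\infty,0)$, and zero elsewhere. This density is stationary for the potential $V$ with $\nabla V=\nabla\Theta+E[\mathring\rho]$. In the sense of Theorem 17, the same remote coil thus holds a plasma of any such shape $\{\Theta<0\}$ in place on $[0,T]$. In the magnetostatic model it has no effect on that plasma as long as the plasma remains in $\Omega$.
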